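\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\DeclareMathOperator{\vol}{vol}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\betahat}{\hat{\bm\beta}}

\title{A volume argument for consistent regression\\ with oblivious outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

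\begin{abstract}
We revisit the linear model $y=X\beta^*+\eta$ in which the noise is chosen without knowledge of the design $X\in\R^{n\times d}$ and only an $\alpha$ fraction of its entries need be small.
A theorem of d'Orsi, Novikov, and Steurer says that minimizing the Huber loss gives the optimal squared error $O(d/\alpha^2n)$, both for Gaussian designs with $n\gtrsim d/\alpha^2$ and for deterministic designs with a well-spread column span.

We give a short elementary proof of both cases.
It estimates the loss at one fixed point and passes to the minimizer by comparing volumes.
It needs no nets, no gradient or Hessian bounds, no random matrix estimates, and no empirical process theory.
The only concentration result we quote is Hoeffding's inequality.
For deterministic designs, the proof also slightly weakens the spreadness assumption.
\end{abstract}

\tableofcontents

\section{Introduction}

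How many responses in a linear regression problem can be corrupted before it becomes impossible to estimate the parameter?
Suppose that we observe $y_i=\iprod{x_i,\beta^*}+\eta_i$ for $i\in[n]$, where $x_1,\ldots,x_n\in\R^d$ are the rows of a known design $X$.
Call an observation an \emph{inlier} if $\abs{\eta_i}\le1$, and put no bound on the remaining noise values.
If the noise is \emph{oblivious} to the design, then the error can tend to zero even when the inlier fraction $\alpha$ tends to zero.

The first quantitative results of this kind concern Gaussian designs.
They need either $n\gtrsim d^2/\alpha^2$ samples \cite{TJSO14} or an inlier fraction that is at least inverse-logarithmic \cite{BJKK17,SBRJ19}.
Both restrictions were removed by d'Orsi, Novikov, and Steurer \cite{dNS21}, who showed that the estimator of Huber \cite{Hub64} has optimal error and optimal sample size.
They also identified a deterministic property of the design, well-spreadness, that suffices for this conclusion.
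Independently, Pesme and Flammarion \cite{PF20} obtained related Gaussian guarantees for stochastic gradient descent on the $\ell_1$ loss.
Later work extended the method of \cite{dNS21} to sparse regression and PCA \cite{dLN21} and proved lower bounds for designs that are not sufficiently spread \cite{Cd22}.

The difficulty in analyzing the Huber-loss estimator is that it depends on the data, so a tail bound for a fixed parameter does not apply to it.
The proofs we know of deal with this by establishing estimates that hold uniformly over a ball.
We show that, because the loss is convex, the tail bound for a fixed parameter is already enough.

\subsection{Results about the Huber-loss estimator}

Throughout, $\norm{\cdot}$ is the Euclidean norm, random variables are set in boldface, and $v_S$ is the vector $v$ restricted to the index set $S$.
With the normalization of \cite{dNS21}, the Huber loss and the Huber penalty are
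\[
f(\beta)=\frac1n\sum_{i=1}^n\Phi\bigl((X\beta-y)_i\bigr)\,,
\qquad
\Phi(t)=\begin{cases} t^2/2 & \text{if }\abs t\le2\,,\\ 2\abs t-2 & \text{if }\abs t>2\,.\end{cases}
\]
We write $\betahat$ for an arbitrary minimizer of the loss.
The next two statements are Theorems~1.1 and~1.2 of \cite{dNS21}, and together they are the main result of that paper.\footnote{We do not revisit its median-based algorithms or its variant for non-symmetric noise.}

\paragraph{Gaussian design.}
In the first setting the noise is fixed and the design is random.

\begin{theorem}[Gaussian design]\label{thm:gaussian}
There is an absolute constant $C$ with the following property.
Fix $\eta\in\R^n$ with at least $\alpha n>0$ entries in $[-1,1]$, and draw $\bm X\sim N(0,1)^{n\times d}$.
If $n\ge Cd/\alpha^2$, then outside an event of probability at most $2^{-d}$, for all $\beta^*\in\R^d$, the estimator computed from $\bm X$ and $\bm y=\bm X\beta^*+\eta$ has error
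\[
\norm{\betahat-\beta^*}^2\le O\Bigl(\frac{d}{\alpha^2n}\Bigr)\,.
\]
\end{theorem}

\paragraph{Deterministic design.}
In the second setting the design is fixed and the noise is random.
The noise entries need not be identically distributed or have any moments.

\begin{theorem}[General design]\label{thm:general}
There is an absolute constant $C$ with the following property.
Let $\bm\eta_1,\ldots,\bm\eta_n$ be independent and symmetric about zero, with $\Pr\{\abs{\bm\eta_i}\le1\}\ge\alpha>0$ for all $i$.
Fix $X\in\R^{n\times d}$ such that $\norm{v_S}\le0.9\norm v$ whenever $v$ lies in its column span and $\abs S\le Cd/\alpha^2$.
Then outside an event of probability at most $2^{-d}$, for all $\beta^*\in\R^d$, the estimator computed from $X$ and $\bm y=X\beta^*+\bm\eta$ has error
\[
\tfrac1n\norm{X(\betahat-\beta^*)}^2\le O\Bigl(\frac{d}{\alpha^2n}\Bigr)\,.
\]
\end{theorem}

\begin{remark}[Quantitative versions]
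Theorems~\ref{thm:general-formal} and~\ref{thm:gaussian-formal} below allow any failure probability $\delta$, with $d+\ln(1/\delta)$ in place of $d$, as in \cite[Remark~1.3]{dNS21}.
The former implies \cite[Theorem~3.6]{dNS21} with its explicit constants, and improves the dependence of its hypothesis on the spreadness parameter $\rho$ from $\rho^{-4}\ln(10/\rho)$ to $\rho^{-2}$.
The latter is \cite[Theorem~3.9]{dNS21} with a smaller absolute constant in the sample size and a larger one in the error.
\end{remark}

\section{Techniques}

This section is an informal outline, and the proofs in Section~\ref{sec:proof} do not depend on it.
Consider a deterministic design, and put $v=X(\beta-\beta^*)$.
The excess loss
\begin{equation}\label{eq:excess}
\bm L(v)=\sum_{i=1}^n\bigl(\Phi(\bm\eta_i-v_i)-\Phi(\bm\eta_i)\bigr)=n\bigl(\bm f(\beta)-\bm f(\beta^*)\bigr)
\end{equation}
is a convex function of $v$.
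It vanishes at the origin and is nonpositive at the error of the estimator.
So it suffices to show that $\bm L$ is positive outside a ball of radius $O(\sqrt d/\alpha)$.

\paragraph{One fixed point.}
Let $v$ have norm $r$, a large constant multiple of $\sqrt d/\alpha$.
By symmetry of the noise, outliers contribute nonnegatively to the mean $\ell(v)=\E\bm L(v)$.
By spreadness, inliers contribute $\Omega(\alpha r^2)$.
By Hoeffding's inequality, the fluctuation around the mean is $O(r\sqrt d)$ except with probability exponentially small in $d$.
The mean dominates, so a single point already shows the right rate.

\paragraph{From one point to the minimizer.}
Call a point \emph{bad} if $\bm L$ is far from $\ell$ there.
By Fubini's theorem, bad points typically fill an exponentially small fraction of any fixed region.
We never show that there are no bad points.
Instead, let $K$ be a sublevel set of $\ell$, and suppose that $\bm L(v)\le0$ at some $v$ on the boundary of $2K$.
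Pair each $w\in K$ with
\[
z=\tfrac34v+\tfrac14w\,.
\]
The point $z$ lies outside $K$, so its expected loss is larger than that of $w$.
Yet convexity gives $\bm L(z)\le\bm L(w)/4$.
Thus one point of every pair is bad, and the bad points have volume at least $5^{-d}\vol K$, which is too much.

It matters that $K$ is a sublevel set and not a Euclidean ball.
Since $\alpha$ is only a lower bound on the inlier probabilities, $\ell$ can grow much faster in some directions than in others.
Ratios of volumes of dilates are unaffected by this.

\paragraph{Comparison with earlier proofs.}
The shorter proof in \cite{dNS21} bounds the gradient at $\beta^*$ using one net.
It then proves local strong convexity using Bernstein's inequality, a second and finer net, and a perturbation estimate for truncated sums of squares.
For Gaussian designs it proves both steps again, from chi-squared tails, extreme singular values, and a union bound over subsets of rows.
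Theorem~\ref{thm:volume} replaces all of these steps.
The second proof in \cite{dNS21} uses first-order conditions and a fine net, and loses a factor $\log n$.

Comparing a convex loss with its expectation is a standard strategy.
See \cite{CLL18} for Lipschitz losses including Huber's, and \cite[Theorem~3.1]{GL20} and \cite[Theorem~4.1]{DGK26} for the $\ell_1$ loss with corrupted responses.
These works bound the supremum of the fluctuation over a ball or sphere.
That route also applies here, by symmetrization, the contraction principle \cite{LT91}, and a concentration inequality for suprema, but then the uniformity is supplied by those three theorems.
Our argument uses none of them.

\paragraph{Origin of the ideas.}
That pointwise control of a random convex function locates its minimizer is classical in fixed dimension as $n\to\infty$; see Pollard \cite{Pol91} and Hjort and Pollard \cite{HP93}.
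Theorem~\ref{thm:volume} is a finite-sample statement in this spirit.
Turning one exceptional point into an exceptional set of measure $e^{-O(d)}$, and excluding that set by averaging, is the idea of Szarek's proof of Kashin's theorem \cite{Sza78} (see \cite[Lecture~4]{Bal97}).
Averaging over perturbations also replaces nets in PAC-Bayesian arguments such as \cite{Oli16}.
Carmon, Livni, and Yehudayoff \cite{CLY24} analyze convex risk minimization without uniform convergence by different means, namely a gradient bound and a net.
What we add is the pairing argument on a sublevel set of $\ell$, which we have not seen elsewhere, and its use for oblivious regression.

\section{Huber-loss estimation guarantees from a volume argument}\label{sec:proof}

We begin with the general statement about convex functions.
Afterwards, each of the two models requires only a lower bound on a mean and a tail bound for a sum of independent real random variables.

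\begin{theorem}[Error bound from pointwise concentration]\label{thm:volume}
Let $V$ be a Euclidean space of dimension at most $d$.
Let $\bm L\colon V\to\R$ be a random convex function with $\bm L(0)=0$, whose mean $\ell(v)=\E\bm L(v)$ is finite and even.
Suppose that for some $r,\tau,p>0$,
\begin{enumerate}
\item[(a)] $\ell(v)\ge3\tau r$ whenever $\norm v=r$, and
\item[(b)] $\Pr\bigl\{\abs{\bm L(v)-\ell(v)}\ge2\tau\norm v\bigr\}\le p$ for each fixed $v\ne0$.
\end{enumerate}
Then with probability at least $1-10^dp$, every $v\in V$ with $\bm L(v)\le0$ has $\norm v\le2r$.
\end{theorem}

\begin{proof}
We may assume $\dim V=d\ge1$ and, after dividing $\bm L$ by $\tau r$, that $\tau r=1$.
Any convex function $h$ with $h(0)=0$ satisfies
\begin{equation}\label{eq:ray}
h(tv)\ge t\,h(v)\qquad\text{for all }t\ge1\,.
\end{equation}
The function $\ell$ is convex and finite, hence continuous.
So $K=\{v:\ell(v)\le3\}$ is a closed, convex, symmetric neighborhood of the origin, and $\ell=3$ on its boundary.
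By (a) and \eqref{eq:ray}, $K$ lies in the ball of radius $r$.
Therefore $K$ is the unit ball of a norm satisfying $\norm v_K\ge\norm v/r=\tau\norm v$.
Again by \eqref{eq:ray}, we have $\ell(z)\ge3\norm z_K$ for $z\notin K$.

Define the set of bad points
\[
\bm B=\bigl\{v\in2K:\ \abs{\bm L(v)-\ell(v)}\ge2\norm v_K\bigr\}\,.
\]
By (b) and Fubini's theorem,\footnote{Since $\bm L$ is continuous in $v$, it is jointly measurable in $v$ and the outcome.} $\E\vol\bm B\le p\,2^d\vol K$.
By Markov's inequality, $\vol\bm B<5^{-d}\vol K$ with probability at least $1-10^dp$.
Fix such an outcome.

Take any $v$ with $\norm v_K=2$.
For $w\in K$, the point $z=(3v+w)/4$ satisfies $5/4\le\norm z_K\le7/4$.
The points $w$ for which $w\in\bm B$ or $z\in\bm B$ have volume at most $(1+4^d)\vol\bm B<\vol K$.
So we can choose $w\in K$ such that neither point is bad, and then
\[
\bm L(w)<3+2=5\,,\qquad \bm L(z)>3\norm z_K-2\norm z_K\ge5/4\,.
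\]
By convexity, $3\bm L(v)\ge4\bm L(z)-\bm L(w)>0$.
Thus $\bm L$ is positive on the boundary of $2K$, and by \eqref{eq:ray} everywhere outside $2K$.
Since $2K$ lies in the ball of radius $2r$, the theorem follows.
\end{proof}

\paragraph{Estimates at a fixed point.}
About $\Phi$ we use only that it is even, convex, $2$-Lipschitz, and equal to $t^2/2$ on $[-2,2]$.
The next lemma gives condition (a) in both models.
It is a symmetric counterpart of \cite[Lemma~3.3]{dNS21}.

\begin{lemma}[Second difference of the Huber penalty]\label{lem:second-difference}
For all $\eta,t\in\R$,
\[
\tfrac12\bigl(\Phi(\eta+t)+\Phi(\eta-t)\bigr)-\Phi(\eta)\ \ge\ \tfrac12\,\mathbf 1_{\abs\eta\le1}\cdot\min\{t^2,1\}\,.
\]
\end{lemma}

\begin{proof}
As a function of $t$, the left side is even, convex, and zero at $t=0$.
Hence it is nonnegative and nondecreasing in $\abs t$.
For $\abs\eta\le1$ and $\abs t\le1$, it equals $t^2/2$.
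\end{proof}

\begin{fact}[Hoeffding's inequality, \cite{Hoe63}]\label{fact:hoeffding}
If $\bm Z$ is a sum of independent random variables $\bm Z_i\in[-c_i,c_i]$, where $c\ne0$, then $\Pr\{\abs{\bm Z-\E\bm Z}\ge\tau\norm c\}\le2e^{-\tau^2/2}$ for all $\tau>0$.
\end{fact}

\paragraph{Putting things together.}
For a failure probability $\delta\in(0,1)$, we write from now on
\[
D=d\ln10+\ln(2/\delta)\,,\qquad\text{so that}\qquad 10^d\cdot2e^{-D}=\delta\,.
\]
We measure spreadness as in \cite{dNS21}.

\begin{definition}
A subspace $V\subseteq\R^n$ is \emph{$(m,\rho)$-spread} if deleting at most $m$ coordinates from any $v\in V$ leaves a vector of norm at least $\rho\norm v$.
\end{definition}

\begin{theorem}[General design, quantitative form]\label{thm:general-formal}
Let $\bm\eta$ be as in Theorem~\ref{thm:general}, and let $\rho,\delta\in(0,1)$.
Assume that the column span $V$ of $X\in\R^{n\times d}$ is $(m,\rho)$-spread with $m\ge72D/(\rho^2\alpha^2)$.
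Then with probability at least $1-\delta$, for all $\beta^*\in\R^d$,
\[
\tfrac1n\norm{X(\betahat-\beta^*)}^2\le\frac{288\,D}{\rho^4\alpha^2n}\,.
\]
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:volume} to the function $\bm L\colon V\to\R$ of \eqref{eq:excess}, which does not depend on $\beta^*$, with
\[
\tau=\sqrt{2D}\,,\qquad r=\frac{6\tau}{\rho^2\alpha}\,,\qquad p=2e^{-D}\,.
\]
The $i$-th term of $\bm L(v)$ has absolute value at most $2\abs{v_i}$.
So $\ell$ is finite, and (b) is Fact~\ref{fact:hoeffding}.

Because $\Phi$ is even and $-\bm\eta$ has the law of $\bm\eta$, the function $\ell$ is even.
Lemma~\ref{lem:second-difference} now gives
\[
\ell(v)=\frac{\ell(v)+\ell(-v)}2\ \ge\ \frac\alpha2\sum_{i=1}^n\min\{v_i^2,1\}\ \ge\ \frac\alpha2\min\bigl\{m,\ \rho^2\norm v^2\bigr\}\,.
\]
For the last step, consider the coordinates with $\abs{v_i}>1$.
If there are more than $m$ of them, they contribute more than $m$ to the sum.
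Otherwise the remaining coordinates contribute at least $\rho^2\norm v^2$, by spreadness.
Since $\rho^2r^2=72D/(\rho^2\alpha^2)\le m$, every $v$ of norm $r$ has $\ell(v)\ge\alpha\rho^2r^2/2=3\tau r$, which is (a).

Finally, $\bm L(X(\betahat-\beta^*))\le0$ because $\betahat$ minimizes the loss.
Hence with probability at least $1-\delta$ we have $\norm{X(\betahat-\beta^*)}^2\le4r^2=288D/(\rho^4\alpha^2)$ for all $\beta^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The hypothesis says that the column span is $(Cd/\alpha^2,\rho)$-spread with $\rho^2=1-0.9^2=0.19$.
For $\delta=2^{-d}$ we have $D\le d\ln40$, so Theorem~\ref{thm:general-formal} applies with $C=1400$.
\end{proof}

\subsection{Gaussian design and deterministic noise}

Here we apply Theorem~\ref{thm:volume} directly in the parameter space.
In particular, we do not need to know that a Gaussian matrix is well-spread or well-conditioned.

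\begin{theorem}[Gaussian design, quantitative form]\label{thm:gaussian-formal}
Let $\eta$ and $\bm X$ be as in Theorem~\ref{thm:gaussian}, let $\delta\in(0,1)$, and assume $n\ge576D/\alpha^2$.
Then with probability at least $1-\delta$, for all $\beta^*\in\R^d$,
\[
\norm{\betahat-\beta^*}^2\le\frac{2304\,D}{\alpha^2n}\,.
\]
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:volume} with $V=\R^d$, $p=2e^{-D}$, and
\[
\bm L(u)=\sum_{i=1}^n\bigl(\Phi(\eta_i-\iprod{\bm x_i,u})-\Phi(\eta_i)\bigr)\,,\qquad
\tau=2\sqrt{nD}\,,\qquad r=\frac{12\tau}{\alpha n}\le1\,.
\]
Fix $u\ne0$ and write $\iprod{\bm x_i,u}=\norm u\,\bm g_i$, where $\bm g_1,\ldots,\bm g_n$ are independent standard Gaussians.
The $i$-th term $\bm Z_i$ of $\bm L(u)$ is a $2\norm u$-Lipschitz function of $\bm g_i$.
The mean $\ell(u)$ is therefore finite, and it is even because it depends only on $\norm u$.

For (a), integration by parts gives $\E\min\{\bm g_1^2,1\}=1-\sqrt{2/(\pi e)}>1/2$.
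If $\norm u=r\le1$, then by Lemma~\ref{lem:second-difference},
\[
\ell(u)=\frac{\ell(u)+\ell(-u)}2\ \ge\ \frac{\alpha n}2\E\min\{r^2\bm g_1^2,1\}\ \ge\ \frac{\alpha nr^2}4=3\tau r\,.
\]

For (b), let $(\bm g_i',\bm Z_i')$ be an independent copy of $(\bm g_i,\bm Z_i)$.
By Jensen's inequality and the symmetry of $\bm Z_i-\bm Z_i'$, for every $\lambda\in\R$,
\[
\E e^{\lambda(\bm Z_i-\E\bm Z_i)}
\le\E\cosh\bigl(\lambda(\bm Z_i-\bm Z_i')\bigr)
\le\E\cosh\bigl(2\lambda\norm u(\bm g_i-\bm g_i')\bigr)
=e^{4\lambda^2\norm u^2}\,.
\]
Multiplying over $i$ and applying Markov's inequality with $\lambda=\pm\tau/(4n\norm u)$ yields
\[
\Pr\bigl\{\abs{\bm L(u)-\ell(u)}\ge2\tau\norm u\bigr\}\le2e^{-\tau^2/(4n)}=p\,.
\]

The function $\bm L$ does not depend on $\beta^*$, and $\bm L(\betahat-\beta^*)=n(\bm f(\betahat)-\bm f(\beta^*))\le0$.
Hence with probability at least $1-\delta$ we have $\norm{\betahat-\beta^*}^2\le4r^2=2304D/(\alpha^2n)$ for all $\beta^*$.
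\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
Take $\delta=2^{-d}$, so that $D\le d\ln40$.
Theorem~\ref{thm:gaussian-formal} then applies with $C=2200$.
\end{proof}

\begin{remark}[Approximate minimizers]
As in \cite{dNS21}, exact minimization is not needed.
Run the last paragraph of the proof of Theorem~\ref{thm:volume} with $\norm v_K=7/3$.
Then $3/2\le\norm z_K\le2$, and we get $3\bm L(v)>6-5=1$.
Undoing the normalization, on the same event every $v$ with $\bm L(v)\le\tau r/3$ has $\norm v\le7r/3$.
In both applications $\tau r/3\ge4D/\alpha$.
So the bounds of Theorems~\ref{thm:general-formal} and~\ref{thm:gaussian-formal}, multiplied by $49/36$, hold for every $\beta$ with $\bm f(\beta)\le\bm f(\beta^*)+4D/(\alpha n)$.
\end{remark}

\end{document}
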